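# How Little Does It Take to Justify Doubly Robust T-Statistics Under Weak Overlap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dorn (2025) shows that the cross-fit doubly robust estimator, with propensity scores clipped at a vanishing threshold, is equivalent to an oracle estimator and has uniformly asymptotically normal t-statistics, even when the semiparametric bound is infinite. His argument runs through seventeen lemmas and several auxiliary propositions. This paper gives a self-contained proof from three short lemmas. One pointwise inequality for clipped weights controls the effect of nuisance estimation on both the estimate and its standard error. Markov's inequality controls the clipped region, and one characteristic function handles the oracle. The original proof uses two moment conditions that its statement omits. I prove the theorem under weaker forms of both, and show by example that neither can be dropped.

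## 1 Introduction

Inverse propensity weights are unstable when some units are almost never treated. A common repair is to clip the estimated propensity score from below at a threshold $b_n$. Theorem 1 of Dorn (2025) justifies this repair for the Augmented Inverse Propensity Weighted (AIPW) estimator. If $b_n$ shrinks at a suitable rate, the usual t-statistic is asymptotically standard normal, uniformly over distributions whose propensity scores obey a polynomial tail bound.

I ask two questions about that theorem:

1. *Proof.* How much argument does it need?
2. *Hypotheses.* Which moment conditions does it rest on?

Three observations answer the first question. The first concerns the clipped weights $w=1/\max\{e,b_n\}$ and $\hat w=1/\max\{\hat e,b_n\}$ built from the true and estimated propensity scores. On whichever sides of the threshold $e$ and $\hat e$ fall,
$$|\hat w-w|\le|\hat e-e|\,w\,\hat w. \tag{1}$$
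This inequality can be applied to itself. It shows that $\hat w$ is at most of order $w$, and substituting that back shows that the weight error is at most of order $|\hat e-e|w^2$. Since the oracle score's variance is at least of order $E[ew^2]$, the resulting bias is already expressed in units of the variance.

The second observation is that clipped units contribute to the variance unless their propensity is far below the threshold, which the tail bound makes rare. One Markov inequality captures this under both of Dorn's alternative assumptions.

The third is that the standard error needs no separate theory. It is a seminorm of the vector of scores, so nuisance error passes through it by the triangle inequality. Its oracle version converges by the same Taylor expansion that gives normality.

The second question arises because the 2025 statement, read literally, is false. Its proof uses a bound on conditional moments of the uncentered outcome and treats the nuisance rates as almost sure bounds. The printed assumptions provide neither, and the revised paper (Dorn, 2026) adopts both. I use weaker conditions than these, so Theorem 1 below contains the intended result. Proposition 1 gives counterexamples to the literal statement.

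Khan and Tamer (2010) show that weak overlap can rule out root-$n$ estimation. Ma and Wang (2020) establish normality of trimmed inverse propensity weighting. Heiler and Kazak (2021) study AIPW without a threshold, and Ma et al. (2023) study bias-corrected trimming. Chernozhukov et al. (2023) give a general finite-sample theorem for debiased estimators, but it requires a bounded true weight, which weak overlap does not supply.

The closest work is Dorn (2025, 2026), which contains the only earlier proofs I know. I keep his comparison with an oracle and his two summary quantities, the clipped mass and the second moment of the weights. The upper bound on that moment and the choice $t=b/2$ in the proof of Lemma 3 are also his, and his Lemma 14 is a mean-square counterpart of my pointwise weight bound. Conditioning on training folds is the standard device of Chernozhukov et al. (2018). Comparing variance estimates through mean squared score errors is also standard (Chernozhukov et al., 2023). The link between normality of a sum and convergence of its sum of squares goes back to Raikov (1938); see also Giné et al. (1997).

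Section 2 states the theorem. Section 3 discusses its moment conditions and compares the proofs, and Section 4 concludes. Appendix A states the three lemmas and Appendix B contains all proofs.

**Notation.** I write $c_n\ll d_n$ if $c_n/d_n\to0$, and $c_n\lesssim d_n$ if $c_n\le c\,d_n$ for all large $n$, with $c$ depending only on the constants in the assumptions. The norm $\|\cdot\|_\infty$ is the supremum over the support of the covariates, and $\Phi$ is the standard normal distribution function. I say that $A_n\to a$ *uniformly in probability* if $\sup_{P\in\mathcal P}P(|A_n-a|>\epsilon)\to0$ for every $\epsilon>0$.

## 2 Setting and Asymptotic Normality

This section gives the model, the estimator, and the theorem.

### 2.1 Setting

The data are $n$ independent draws of $Z=(X,D,Y)$ from some $P\in\mathcal P$, where $D$ is a binary treatment. Let $e(X)=P(D=1\mid X)$ and $\mu(X)=E_P[Y\mid X,D=1]$. The target is $\psi=\psi(P)=E_P[\mu(X)]$.

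**Assumption 1** (Distributions). There are $q>2$, $\gamma_0>1$, and $M,\sigma_{\min},C>0$ such that every $P\in\mathcal P$ satisfies:

- (a) $E[|Y-\mu(X)|^q\mid X,D=1]\le M^q$ almost surely.
- (b) $\operatorname{Var}(\mu(X))\le M$.
- (c) $\operatorname{Var}(Y\mid X,D=1)\ge\sigma_{\min}^2$ almost surely.
- (d) $P(e(X)\le\pi)\le C\pi^{\gamma_0-1}$ for all $\pi\in[0,1]$.

**Assumption 2** (Cross-fitting). The sample is split, independently of the data, into a fixed number of folds $\mathcal F^1,\dots,\mathcal F^K$. Given the split, the estimates $(\hat\mu^{(-k)},\hat e^{(-k)})$ are independent of the observations in $\mathcal F^k$. For every $k$ and $P\in\mathcal P$,
$$E_P\|\hat\mu^{(-k)}-\mu\|_\infty\le r_{\mu,n},\qquad E_P\|\hat e^{(-k)}-e\|_\infty\le r_{e,n}.$$

### 2.2 Estimator

For $i\in\mathcal F^k$, the feasible and oracle scores are
$$\hat\phi_i=\hat\mu^{(-k)}(X_i)+\frac{D_i\big(Y_i-\hat\mu^{(-k)}(X_i)\big)}{\max\{\hat e^{(-k)}(X_i),b_n\}},\qquad \phi_i=\mu(X_i)+\frac{D_i\big(Y_i-\mu(X_i)\big)}{\max\{e(X_i),b_n\}}.$$
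The clipped AIPW estimator and its standard error are
$$\hat\psi_n=\frac1n\sum_i\hat\phi_i,\qquad \hat\sigma_n=\frac1n\Big(\sum_i(\hat\phi_i-\hat\psi_n)^2\Big)^{1/2}.$$
Define $\tilde\psi_n$ and $\tilde\sigma_n$ in the same way from the $\phi_i$, and let $\sigma_n^2=\operatorname{Var}_P(\tilde\psi_n)$.

### 2.3 Asymptotic Normality and Confidence Intervals

Let $\ell_n=\log(1/b_n)$ if $\gamma_0=2$, and $\ell_n=1$ otherwise.

**Assumption 3** (Rates).

- (a) $r_{\mu,n},r_{e,n}\to0$.
- (b) $r_{\mu,n}r_{e,n}\sqrt{\ell_n}\ll n^{-1/2}$.
- (c) $r_{\mu,n}b_n^{\gamma_0/2}\ll n^{-1/2}$.
- (d) $r_{e,n}\ll b_n$.

**Assumption 4** (Regular tail or faster regression). At least one of the following holds.

- (i) For some $\rho>0$, $P(e(X)\le\pi/2)\le(1-\rho)P(e(X)\le\pi)$ for all $P\in\mathcal P$ and $\pi\in[0,1]$.
- (ii) $r_{\mu,n}b_n^{2(\gamma_0-1)/\gamma_0}\ll n^{-1/2}$.

Assumptions 1–4 are implied by those with the same numbers in Dorn (2025). He also requires $q>3$ and asymptotically equal folds, and his version of 3(b) has a further term.

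The next two conditions replace the ones that his proof uses implicitly.

**Condition S** (Sixth moments). For every $k$ and $P\in\mathcal P$,
$$E_P\|\hat\mu^{(-k)}-\mu\|_\infty^6\le r_{\mu,n}^6,\qquad E_P\|\hat e^{(-k)}-e\|_\infty^6\le r_{e,n}^6.$$

**Condition U** (Uniform integrability).
$$\lim_{t\to\infty}\sup_{P\in\mathcal P}E_P\big[(\mu(X)-\psi)^2\,\mathbf 1\{|\mu(X)-\psi|>t\}\big]=0.$$

**Theorem 1** (Oracle equivalence and asymptotic normality). *Let $n^{-1/2}\ll b_n\ll1$ and let Assumptions 1–4 hold.*

*(i) Both $(\hat\psi_n-\tilde\psi_n)/\sigma_n$ and $(\hat\sigma_n-\tilde\sigma_n)/\sigma_n$ tend to zero uniformly in probability. Under Condition S,*
$$\lim_{n\to\infty}\sup_{P\in\mathcal P}\sigma_n^{-2}E_P\big[(\hat\psi_n-\tilde\psi_n)^2\big]=0. \tag{2}$$

*(ii) Under Condition U, $\tilde\sigma_n/\sigma_n\to1$ uniformly in probability, and*
$$\lim_{n\to\infty}\sup_{P\in\mathcal P}\sup_{t\in\mathbb R}\left|P\left(\frac{\hat\psi_n-\psi(P)}{\hat\sigma_n}\le t\right)-\Phi(t)\right|=0. \tag{3}$$

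Displays (2) and (3) are the two conclusions of Dorn's theorem. His 2025 text uses $\sigma_n$ for both the population and the sample oracle standard deviation. Part (ii) shows that (2) also holds under the second reading, uniformly in probability. Evaluating (3) at two normal quantiles shows that Wald intervals have asymptotically exact coverage, uniformly over $\mathcal P$.

## 3 Interpretation of the Requirements and the Proof

This section relates Theorem 1 and its proof to their predecessors.

### 3.1 Necessity of Moment Conditions

The proof of Lemma 3 in Dorn (2025) uses $E[|Y|^q\mid X,D=1]\le M^q$. That bound gives $|\mu|\le M$, and hence Condition U. Condition U also follows from Assumption 1(b) whenever $\mathcal P$ is finite, so normality under each fixed $P$ needs no added hypothesis.

The proofs of his Lemmas 8 and 14 use $\|\hat\mu-\mu\|_\infty\le r_{\mu,n}$ and $\|\hat e-e\|_\infty\le r_{e,n}$ as almost sure bounds. These give Condition S.

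No proof can do without conditions of this kind.

**Proposition 1** (Neither condition can be dropped). *There are examples satisfying $n^{-1/2}\ll b_n\ll1$ and Assumptions 1–4, as printed here or in Dorn (2025), with each of the following properties.*

*(i) The nuisance estimates are exact, but (3) fails.*

*(ii) For any given $m\in[1,6)$, $\mathcal P$ is a single distribution and Condition S holds with exponent $m$ in place of six, but (2) fails.*

Six is therefore the smallest exponent that can appear in Condition S.

### 3.2 Comparison with Earlier Proofs

Table 1 lists what replaces each part of the original argument.

*Table 1: Steps in the proof. Numbers in the middle column refer to Dorn (2025).*

| Step | Dorn (2025) | This paper |
|---|---|---|
| Bias from nuisance error | Four propensity ranges and an implicitly defined changeover point (Lemmas 8, 11, 18) | Inequality (1) |
| Mean squared score error | A separate expansion of squared weights by range (Lemmas 14, 16) | Inequality (1) |
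| Clipped mass against variance | An extremal bound and a case analysis along subsequences (Lemmas 4, 10, Corollary 6) | Markov's inequality |
| Oracle normality and variance | Berry–Esseen and von Bahr–Esseen inequalities (Lemmas 3, 7, 12, 13, Proposition 4) | One Taylor expansion |
| Estimated standard error | Separate consistency and rate results (Propositions 2, 3, Lemmas 15–17) | Triangle inequality |

The revision (Dorn, 2026) still obtains oracle normality from a Berry–Esseen bound and an appendix lemma, and it treats the standard error in a further appendix lemma. I have not seen that appendix, so the table refers only to the 2025 text. The revision also allows $L^p$ nuisance rates, an extension that I do not consider.

## 4 Conclusion

Normality of clipped AIPW t-statistics follows from one inequality for clipped weights, one Markov inequality, and the classical proof of the central limit theorem. The argument needs only $q>2$ outcome moments, and it uses Assumption 4 only when $\gamma_0<2$. Because the weight inequality holds for errors of any size, the argument also finds the exact number of nuisance error moments that guarantees mean-square oracle equivalence.

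## A Key Technical Claims

A limit holds uniformly over $\mathcal P$ if it holds along every sequence $P(n)\in\mathcal P$. Fix such a sequence and maintain the hypotheses of Theorem 1. I drop the index $n$ from $P(n),b_n,r_{\mu,n},r_{e,n}$, write $\gamma=\gamma_0$, and take $n$ large enough that $r_e\le b<1$. Define
$$w=\frac1{\max\{e,b\}},\qquad \varepsilon=D(Y-\mu),\qquad v=E[ew^2],\qquad p=P(e\le b),\qquad V=n\sigma_n^2.$$
Then $\phi=\mu+w\varepsilon$ and $1\le w\le1/b$. By Assumption 1,
$$E[\varepsilon\mid X]=0,\qquad \sigma_{\min}^2e\le E[\varepsilon^2\mid X]\le M^2e,\qquad E[|\varepsilon|^q\mid X]\le M^qe.$$
In particular, $E\phi=\psi$. Setting $\pi=1$ in Assumption 1(d) gives $C\ge1$, so the tail bound holds for all $\pi>0$. Let $t_0$ solve $Ct_0^{\gamma-1}=1/2$. Then
$$V=\operatorname{Var}(\mu)+E[w^2\varepsilon^2]\ge\sigma_{\min}^2v,\qquad v\ge E[e]\ge t_0P(e>t_0)\ge t_0/2. \tag{4}$$

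The first claim concerns the oracle.

**Lemma 1** (Oracle normality). *Under Condition U, $(\tilde\psi_n-\psi)/\sigma_n\to N(0,1)$ in distribution and $\tilde\sigma_n/\sigma_n\to1$ in probability.*

For the second claim, fix a fold $k$ and drop the superscript $(-k)$. Let $E_k$ denote expectation given the split and $(\hat\mu,\hat e)$. Let $\Delta=\hat\phi-\phi$ be the score error at an independent draw of $Z$. Measure the realized nuisance errors by
$$L=1+\frac{\|\hat\mu-\mu\|_\infty}{r_\mu}+\frac{\|\hat e-e\|_\infty}{r_e},$$
with $0/0=0$. Assumption 2 gives $EL\le3$. Condition S and Minkowski's inequality give $EL^6\le3^6$.

**Lemma 2** (Score error). *Almost surely,*
$$|E_k\Delta|\le L^3r_\mu(p+r_ev),\qquad (E_k\Delta^2)^{1/2}\le L^2\Big(r_\mu(1+\sqrt v)+M\frac{r_e}b\sqrt v\Big).$$

The third claim shows that this bias bound is negligible. It corresponds to Assumption 3′(b)–(c) in Dorn (2025).

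**Lemma 3** (Rates). $r_\mu(p+r_ev)\ll\sqrt{v/n}$.

## B Proofs

### B.1 Oracle Normality

*Proof of Lemma 1.* By Jensen's inequality, I may assume $q\le3$. Put $a=\sqrt{nV}$ and $\xi_i=(\phi_i-\psi)/a$, so that $E\xi=0$ and $E\xi^2=1/n$. By (4), $a\ge ab\gtrsim\sqrt n\,b\to\infty$.

Let $g(x)=\min\{x^2,|x|^3\}$, which is at most $|x|^q$. Since $w^q\le b^{2-q}w^2$,
$$nE\,g(w\varepsilon/a)\le na^{-q}M^qb^{2-q}v=M^q\frac vV(ab)^{2-q}\to0.$$
By (4) and Condition U,
$$nE\,g\big((\mu-\psi)/a\big)\le\frac1V\Big(\frac M{\sqrt a}+E\big[(\mu-\psi)^2\mathbf 1\{|\mu-\psi|>\sqrt a\}\big]\Big)\to0.$$
Because $g(x+y)\le8g(x)+8g(y)$, it follows that $nE\,g(\xi)\to0$.

Fix real $\alpha$ and $\beta$. There is a constant $c_{\alpha,\beta}$ such that, for all real $x$,
$$\Big|\exp\big(\mathrm i\alpha x+\mathrm i\beta x^2\big)-1-\mathrm i\alpha x-(\mathrm i\beta-\alpha^2/2)x^2\Big|\le c_{\alpha,\beta}\,g(x).$$
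For $|x|\le1$ this is Taylor's theorem, and for $|x|>1$ every term on the left is $O(x^2)$. By independence,
$$E\exp\Big(\mathrm i\alpha\sum_i\xi_i+\mathrm i\beta\sum_i\xi_i^2\Big)=\Big(1+\frac{\mathrm i\beta-\alpha^2/2+o(1)}n\Big)^n\to\exp(\mathrm i\beta-\alpha^2/2).$$
By Lévy's continuity theorem, $\sum_i\xi_i\to N(0,1)$ in distribution and $\sum_i\xi_i^2\to1$ in probability. The lemma follows from the identities
$$\frac{\tilde\psi_n-\psi}{\sigma_n}=\sum_i\xi_i,\qquad \frac{\tilde\sigma_n^2}{\sigma_n^2}=\sum_i\xi_i^2-\frac1n\Big(\sum_i\xi_i\Big)^2.\qquad\square$$

### B.2 Nuisance Error

*Proof of Lemma 2.* Let $\hat w=1/\max\{\hat e,b\}$. Inequality (1) holds because $x\mapsto\max\{x,b\}$ is 1-Lipschitz. Using $\hat w\le1/b$ on its right side gives $\hat w\le(1+|\hat e-e|/b)w\le Lw$. Substituting this back into (1) gives the second of the bounds
$$\hat w\le Lw,\qquad |\hat w-w|\le L^2r_ew^2. \tag{5}$$
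Now write
$$\Delta=(\hat\mu-\mu)(1-D\hat w)+(\hat w-w)\varepsilon.$$
The last term has $E_k$-mean zero, and $0\le1-ew\le\mathbf 1\{e\le b\}$. By (5),
$$|E_k\Delta|\le Lr_\mu E_k|1-e\hat w|\le Lr_\mu E_k\big[(1-ew)+e|\hat w-w|\big]\le Lr_\mu(p+L^2r_ev).$$
This gives the first claim, since $L\ge1$. By (5) and $w\le1/b$,
$$|\Delta|\le L^2\Big(r_\mu(1+Dw)+\frac{r_e}b\,w|\varepsilon|\Big).$$
The second claim follows from Minkowski's inequality, since $E[(Dw)^2]=v$ and $E[w^2\varepsilon^2]\le M^2v$. $\square$

### B.3 Rates and Asymptotic Normality

*Proof of Lemma 3.* I first show that $r_\mu r_ev\ll\sqrt{v/n}$. Since $ew\le1$,
$$v\le E[w]=\int_0^{1/b}P(w>t)\,dt\le1+C\int_1^{1/b}t^{1-\gamma}\,dt\lesssim\ell_n+b^{\gamma-2}.$$
Hence $r_\mu r_e\sqrt v\lesssim r_\mu r_e\sqrt{\ell_n}+(r_e/b)\,r_\mu b^{\gamma/2}\ll n^{-1/2}$ by Assumption 3.

It remains to show that $r_\mu p\ll\sqrt{v/n}$. If $\gamma\ge2$, then $p\le Cb^{\gamma-1}\le Cb^{\gamma/2}$, and Assumption 3(c) and (4) suffice. So let $\gamma<2$. On the event $\{t<e\le b\}$, $ew^2\ge t/b^2$. Markov's inequality therefore gives
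$$p\le P(e\le t)+b^2v/t\qquad\text{for every }t>0.$$

Under Assumption 4(i), take $t=b/2$ to get $\rho p\le2bv$. Multiplying by $p\le Cb^{\gamma-1}$ gives $p\lesssim b^{\gamma/2}\sqrt v$, and Assumption 3(c) applies.

Under Assumption 4(ii), take $t=b^{2/\gamma}\sqrt v$ to get
$$p\le b^{2(\gamma-1)/\gamma}\big(Cv^{(\gamma-1)/2}+\sqrt v\big)\lesssim b^{2(\gamma-1)/\gamma}\sqrt v,$$
where the last step uses $\gamma<2$ and $v\ge t_0/2$. The rate in Assumption 4(ii) then applies. $\square$

*Proof of Theorem 1.* Let $\Delta_i=\hat\phi_i-\phi_i$, so that $\hat\psi_n-\tilde\psi_n=n^{-1}\sum_i\Delta_i$. Centering is an orthogonal projection of $\mathbb R^n$, so the triangle inequality gives $(\hat\sigma_n-\tilde\sigma_n)^2\le n^{-2}\sum_i\Delta_i^2$. By Cauchy–Schwarz over the folds,
$$(\hat\psi_n-\tilde\psi_n)^2+(\hat\sigma_n-\tilde\sigma_n)^2\le K\sum_{k=1}^KR_k,\qquad R_k=\frac1{n^2}\Big[\Big(\sum_{i\in\mathcal F^k}\Delta_i\Big)^2+\sum_{i\in\mathcal F^k}\Delta_i^2\Big].$$
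Under $E_k$, the $\Delta_i$ in fold $k$ are at most $n$ independent copies of $\Delta$. By Lemma 2,
$$E_kR_k\le(E_k\Delta)^2+\frac2nE_k\Delta^2\le L^6\Big[r_\mu^2(p+r_ev)^2+\frac2n\Big(r_\mu(1+\sqrt v)+M\frac{r_e}b\sqrt v\Big)^2\Big].$$
The bracket is nonrandom. It is $o(v/n)$ by Lemma 3, Assumptions 3(a) and 3(d), and $v\ge t_0/2$. By (4), there is thus a nonrandom $\delta_n\to0$ with
$$E_kR_k\le\delta_nL^6\sigma_n^2.$$

For any $\epsilon,\lambda>0$, Markov's inequality gives
$$P(R_k>\epsilon\sigma_n^2)\le P(L>\lambda)+\delta_n\lambda^6/\epsilon\le3/\lambda+o(1).$$
Since $\lambda$ is arbitrary and $K$ is fixed, the convergence in probability in part (i) follows. Under Condition S, $ER_k\le3^6\delta_n\sigma_n^2$, which gives (2).

Under Condition U, part (i), Lemma 1, and Slutsky's theorem show that $\hat\sigma_n/\sigma_n\to1$ in probability and that $(\hat\psi_n-\psi)/\hat\sigma_n\to N(0,1)$ in distribution. The distribution functions converge uniformly in $t$ because $\Phi$ is continuous. The sequence $P(n)$ was arbitrary, so all of these limits are uniform over $\mathcal P$. $\square$

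### B.4 Necessity of Moment Conditions

This subsection is not used in the proof of Theorem 1.

*Proof of Proposition 1.* Let $X\sim\mathrm{Unif}[0,1]$, $D\sim\mathrm{Bernoulli}(1/2)$, and $G\sim N(0,1)$ be independent. Set $Y=\mu(X)+G$, where $E[\mu(X)^2]\le8$. Assumption 1 holds with $q=4$, $M=8$, $\sigma_{\min}=1$, $\gamma_0=3$, and $C=4$. Use two folds whose sizes differ by at most one, and for large $n$ set
$$b_n=n^{-1/4},\qquad r_{\mu,n}=r_{e,n}=r=n^{-1/4}/\log n.$$
Then $r\ll b_n$, and each of $r^2$, $rb_n^{3/2}$, and $rb_n^{4/3}$ is $o(n^{-1/2})$. So Assumptions 3 and 4(ii) hold. The further term in Dorn's Assumption 3(b) is of smaller order because $\gamma_0>2$.

(i) Let $\mathcal P=\{P_j:j\ge1\}$, where $P_j$ has $\mu(X)=\sqrt{8j}\,\mathbf 1\{X\le1/j\}$, and use the true nuisance functions. Draw $n$ observations from $P_n$, for which $\psi=\sqrt{8/n}$. With probability tending to $\exp(-1)$, every $X_i$ exceeds $1/n$. Conditionally on that event, the scores $2D_iG_i$ are i.i.d. with mean zero and variance two, so the t-statistic converges to $N(-2,1)$. Hence
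$$\liminf_{n\to\infty}P_n\Big(\frac{\hat\psi_n-\psi}{\hat\sigma_n}\le-2\Big)\ge\frac{\exp(-1)}2>0.18>\Phi(-2).$$

(ii) Take $\mu\equiv0$, so that $\sigma_n^2=2/n$ for large $n$. Fix an observation $j$ in fold 2 and let $B=\{X_j\le r^m\}$. On $B$, set $\hat\mu^{(-1)}\equiv1$ and $\hat e^{(-1)}\equiv b_n$. In every other case, use the true nuisance functions. Each sup-norm error is at most $\mathbf 1_B$, so its $m$th moment is at most $r^m$ and its mean is at most $r$. However,
$$E[\hat\psi_n-\tilde\psi_n\mid B]=\frac{|\mathcal F^1|}n\Big(1-\frac1{2b_n}\Big).$$
By Jensen's inequality,
$$\sigma_n^{-2}E\big[(\hat\psi_n-\tilde\psi_n)^2\big]\gtrsim n\,r^mb_n^{-2}=\frac{n^{(6-m)/4}}{(\log n)^m}\to\infty.\qquad\square$$
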